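# EFFICIENT ESTIMATION IN NEARLY LINEAR TIME, AND A MATCHING LOW-DEGREE THRESHOLD, FOR GAUSSIAN-DESIGN VARYING COEFFICIENT MODELS WITH UNKNOWN LINK AND VARIANCE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** An unrestricted link protects a regression model against misspecification, but can make it hard to fit. With $d$ Gaussian covariates, constant coefficients and a binary response, a link of Hermite rank $k\ge 2$ is believed to require about $d^{k/2}$ observations for any polynomial-time method. We show that this cost disappears when the norm of the coefficient vector varies with an index variable. For standard Gaussian covariates, smooth coefficient and variance functions, and any smooth, bounded, nonconstant link, the minimax rate $(d/n)^{2/5}$ is attained in $O(nd\log n)$ operations once $n$ exceeds a constant multiple of $d$. More generally, if the norm changes at speed $\delta$ on some interval, a sample of order $d\min(d^{1/2},1/\delta)^{k-2}$ suffices. For binary responses and polynomially small $\delta$, we prove a lower bound with the same exponent for low-degree polynomial estimators. Above the threshold, linear functionals of the coefficient direction are estimated efficiently in exponential families, even when $d$ grows. For fixed $\delta>0$, we also treat unknown covariance matrices, and sparse models with more covariates than observations.

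**Key words and phrases:** Computational threshold, generalized varying coefficient models, Hermite expansion, low-degree polynomials, quasi-likelihood, semiparametric efficiency.

## 1. Introduction

Generalized varying-coefficient models allow the effects of covariates on a non-normal response to change with an index variable; see Hastie and Tibshirani (1993) and Cai, Fan and Li (2000). A wrong link biases such an analysis, and a wrong variance function wastes information. Chiou and Müller (1998) therefore estimated both functions when the coefficients are constant, while Kuruwita, Kulasekera and Gallagher (2011) and Zhang, Li and Xia (2015) estimated the link when they vary. Lin et al. (2022) combined these features in the model

$$\mu=E(Y\mid X,U)=g\{X'\beta(U)\},\qquad \mathrm{Var}(Y\mid X,U)=V(\mu),\tag{1.1}$$

which they call GVULV. Here $X\in\mathbb R^d$, $U$ is a scalar, and $\beta$, $g$ and $V$ are all unknown.

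Lin et al. (2022) sought an estimator that is both statistically efficient and computable on large data sets. The link they fitted to loan data is not monotone, and the fitting problem is not convex. Their theory allows general bounded covariates of fixed dimension. It assumes that the limiting estimating equations have a unique root, and it concerns the limit of an iteration whose convergence is not established. They leave the case $d>n$ open. We ask how many observations are needed before efficient estimation in (1.1) becomes computationally feasible.

The closest results concern constant coefficients and Gaussian covariates. The *Hermite rank* of a link is the degree of the first nonconstant term in its Hermite expansion. Damian et al. (2024) introduced the generative exponent $k$, which equals the Hermite rank for a binary response. For $k\ge2$, they showed that order $d^{k/2}$ observations suffice, and gave matching statistical query and low-degree bounds. Joshi et al. (2025) extended this theory to spherical designs, and explained that the fast optimal algorithms exploit the fluctuations of $\|X\|$. Their lower bounds are for testing. Chen et al. (2026) obtained the order $s^k$, up to logarithms, for $s$-sparse coefficients with $s=o(d^{1/2})$.

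Large exponents are known to be fragile (Defilippis et al. (2026)). In particular, Cornacchia, Mikulincer and Mossel (2025) showed that a random shift of the covariates reduces the rank to one. Their algorithms need about $d$ observations for a known link and $d^2$ for an unknown one. In all of these works the target direction is fixed. So are the directions in the varying index coefficient model of Na et al. (2019).

Model (1.1) has a feature that these models lack. Because a single link serves all values of $U$, the norm $\|\beta(u)\|$ can be normalized at one point only, and is free elsewhere. We show that its variation governs the computational difficulty. Suppose that the covariates are standard Gaussian, the unknown functions are bounded and smooth, the link has rank at most $k$ at each scale $\|\beta(u)\|$, and the norm changes at speed at least $\delta$ on some interval. The relevant sample size is then

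$$n^*=d\,\min(d^{1/2},1/\delta)^{k-2}.\tag{1.2}$$

Above a constant multiple of $n^*$, we attain the minimax rate for $\beta$ in nearly linear time, with no starting value and no assumption on roots. For fixed $\delta>0$, the requirement is thus $n\gtrsim d$ for every such link, and this order is necessary even with a known link and unlimited computation. For binary responses and $\delta=d^{-a}$, $a>0$, low-degree polynomial estimators cannot improve the exponent in (1.2). When $n/n^*\to\infty$, one quasi-likelihood correction gives estimators of functionals of the direction that are efficient in exponential families. Finally, for fixed $\delta>0$ and Gaussian covariates, we solve the estimation and selection problem for $d>n$.

Section 2 constructs the estimators, and Section 3 states their properties and the lower bounds. Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Supplementary Material at the end of the paper.

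## 2. Estimation of the GVULV Model

### 2.1. Model formulation

We observe $n$ independent copies of $(Y,X,U)$, where $X\sim\mathcal N(0,I_d)$, $d\ge2$, is independent of $U\sim\mathrm{Uniform}[0,1]$. Primes denote transposes and dots denote derivatives. Write

$$\sigma(u)=\|\beta(u)\|,\qquad \theta(u)=\beta(u)/\sigma(u),\qquad \eta=X'\beta(U),$$

and normalize $\sigma(0)=1$. The pairs $(\beta,g)$ and $(-\beta,g(-\,\cdot))$ define the same model. Our error bounds refer to the pair whose sign agrees with the estimate.

Let $He_j$ be the monic Hermite polynomials, let $Z\sim\mathcal N(0,1)$, and put

$$m(u,z)=g\{\sigma(u)z\},\qquad c_j(u)=E\{m(u,Z)He_j(Z)\}.$$

The method rests on the following form of the heat equation:

$$\dot c_j=(\dot\sigma/\sigma)(jc_j+c_{j+2}).\tag{2.1}$$

When $\sigma$ varies, (2.1) transfers signal from degree $j+2$ to degree $j$, and eventually to degree one or two.

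We use two families of statistics. For a unit vector $w$, $j\ge1$, $i\in\{1,2\}$ and $l\ge0$, let

$$T_j(w)=Y\{He_{j-1}(w'X)X-(j-1)He_{j-2}(w'X)w\},$$

$$W_{i,l}=2^ld^{-l/2}\,Y\,\frac{\partial^l}{\partial t^l}\Big[(1+t)^{-d/2-i}\exp\Big\{\frac{t\|X\|^2}{2(1+t)}\Big\}\Big]_{t=0}.$$

Thus $W_{i,0}=Y$. Lemma 1 proves (2.1) and shows that, given $U=u$,

$$E\,T_j(w)=c_j(w'\theta)^{j-1}\theta,\tag{2.2}$$

$$E\,W_{1,l}X=d^{-l/2}c_{2l+1}\theta,\qquad E(W_{2,l}XX'-W_{1,l}I_d)=d^{-l/2}c_{2l+2}\theta\theta'.\tag{2.3}$$

The procedure uses the bounds $k$ and $M$ of Section 3, and two large integers $L$ and $K$ that depend only on them. It does not use $\delta$. Divide $[0,1]$ into $L$ equal *windows*, and divide the sample into $L+6$ equal blocks. Each stage uses a new block, and $\mathbb P_n$ denotes the average over that block. Ties and zero denominators are resolved arbitrarily.

Put $N=n/d$, $h=1/\lceil N^{1/5}\rceil$ and $u_t=th$, for $t=0,\ldots,1/h$. Let $\mathcal K_t(v)=h^{-1}(4-6|v-u_t|/h)$ on one grid cell adjoining $u_t$, and zero elsewhere. This kernel reproduces linear functions. The *smooth* of a statistic $T$ is the function that equals $\mathbb P_n\{\mathcal K_t(U)T\}$ at $u_t$ and is linear between grid points.

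### 2.2. Estimation of a starting direction

For each window $J$ and each $0\le l\le k/2$, compute

$$\hat a=\mathbb P_n\{1_J(U)W_{1,l}X\},$$

$$\hat B=\mathbb P_n\big[1_J(U)\{W_{2,l}1(|W_{2,l}|\le N^{1/2})XX'-W_{1,l}I_d\}\big].$$

Form a list $\mathcal W$ containing the following unit vectors:

- the result of $\lceil\log_2n\rceil$ power iterations with $\hat B$, from a uniformly random start;
- the vector $w^{(0)}=\hat a/\|\hat a\|$;
- for each odd $j$ with $3\le j\le k$, the last term of the recursion
$$w^{(r)}\propto\mathbb P_n\{1_J(U)T_j(w^{(r-1)})\},\qquad r=1,\ldots,R=\lceil\log_2\log_2N\rceil,\tag{2.4}$$
in which the $r$th average uses a new fraction $2^{-r}$ of the second block.

The length of the list is bounded. We need only one of its members to be correlated with $\theta$ on one window.

### 2.3. Estimation of $\theta(\cdot)$ when starting directions are given

Repeat the following round $L$ times. Compute the smooths $\hat v_{j,w}$ of $T_j(w)$, for $j\le k$ and $w\in\mathcal W$. Let $\tilde\theta(u)$ be the direction of the longest of the vectors $\hat v_{j,w}(u)$. Replace $\mathcal W$ with the values of $\tilde\theta$ at the midpoints of the windows.

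After the last round, choose the signs of the $\tilde\theta(u_t)$ so that consecutive inner products are nonnegative. Interpolate linearly and rescale to unit length to obtain $\hat\theta(u)$.

### 2.4. Estimation of $\sigma(\cdot)$ when $\theta(\cdot)$ is given

Let $\mathbf c=(c_j)_{0\le j\le K}$ and $\mathbf b=(jc_j+c_{j+2})_{0\le j\le K}$. Estimate both vectors by replacing each $c_j$ with the smooth of $YHe_j\{X'\hat\theta(U)\}$. Solving (2.1) for the scale suggests

$$\log\hat\sigma(u)=\int_0^u\frac{\hat{\mathbf b}(v)'\,\dot{\hat{\mathbf c}}(v)}{\|\hat{\mathbf b}(v)\|^2}\,dv,\qquad \hat\beta=\hat\sigma\hat\theta.\tag{2.5}$$

The integral is elementary on each grid cell, and it requires no estimate of the link.

### 2.5. Estimation of $g(\cdot)$ and $V(\cdot)$ when $\beta(\cdot)$ is given

Put $\hat\eta=X'\hat\beta(U)$ and $\Lambda=\lceil\log N\rceil$. Regress $Y$ on $\hat\eta$ by least squares, using functions that are linear on each cell of length $h$ in $[-\Lambda,\Lambda]$ and vanish outside. Truncate the fit at $\pm M$ to obtain $\hat g$, and put $\hat\mu=\hat g(\hat\eta)$.

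Following Lin et al. (2022), we estimate the variance from squared responses. Regress $Y^2$ on $\hat\mu$ in the same way, with cells covering $[-M,M]$ and truncation at $\pm(M+M^2)$. Subtract the square of the argument and take the maximum with $1/M$. This defines $\hat V$.

### 2.6. A quasi-likelihood correction

Consider $\tau=\int_0^1\psi(u)\theta(u)\,du\in\mathbb R^d$, for a given nonzero, twice continuously differentiable function $\psi$. This parameter does not depend on how the scale is normalized. Put $\Pi=I_d-\theta\theta'$ and

$$\mathcal I(u)=E\Big\{\frac{\sigma(U)^2\dot g(\eta)^2}{V(\mu)}\,\Big|\,U=u\Big\},\qquad \omega=\frac{\sigma(U)\dot g(\eta)}{V(\mu)\mathcal I(U)},$$

$$\phi=\psi(U)\,\omega\,(Y-\mu)\,\Pi(U)X.$$

Estimate $\dot g(z)$ by $\{\hat g(z+h)-\hat g(z)\}/h$, truncated at $\pm M$. Estimate $\mathcal I$ by smoothing the plug-in version of the variable in its definition and taking the maximum with $M^{-3}/k!$. Substitution gives $\hat\omega$ and $\hat\phi$.

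Compute all of these functions from one half of the sample, and add to $\int\psi\hat\theta$ the average of $\hat\phi$ over the other half. Exchange the halves, align the two signs using $\hat\theta(0)$, and average the two results. This defines $\hat\tau$.

**Remark 1.** A product with $\hat B$ costs $O(nd)$ operations, without forming the matrix. Each observation enters at most two kernel averages per smooth. The integral $\int\psi\hat\theta$ can be replaced by a Riemann sum with $n$ terms, with negligible error. The total cost is therefore $O(nd\log n)$ arithmetic operations and evaluations of elementary functions.

**Remark 2.** Several ingredients are borrowed. The case $l=0$ of (2.3) underlies Brillinger (1983) and Li (1992). The case $l>0$ is the partial trace of Hopkins et al. (2016) and Damian et al. (2024). Hermite iterations such as (2.4) appear in Dudeja and Hsu (2018) and Damian et al. (2024). Spreading a solution from an easy region is familiar from spatial coupling (Donoho, Javanmard and Montanari (2013)), and the split-sample correction follows Schick (1986). Our contribution lies in the use of (2.1), both to locate an easy region and to recover the scale, and in the resulting threshold.

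## 3. Large-Sample Properties

The conditions involve a constant $M\ge2$, an integer $k\ge2$, and a number $\delta\in[0,1]$ that may depend on $d$.

(A1) $U$ is uniform on $[0,1]$, and $X\sim\mathcal N(0,I_d)$ is independent of $U$.

(A2) $\beta$ is twice continuously differentiable, $\|\beta\|,\|\dot\beta\|,\|\ddot\beta\|\le M$, $\sigma\ge1/M$, and $\sigma(0)=1$.

(A3) $g$, $V$ and their first two derivatives are bounded by $M$ on $\mathbb R$. In addition, $V\ge1/M$ on the range of $g$, and $E(Y^4\mid X,U)\le M$.

(A4) $\max_{1\le j\le k}|c_j(u)|\ge1/M$ for every $u$.

(A5) $|\dot\sigma|\ge\delta$ on some interval of length $1/M$.

Condition (A1) is the design in all the simulations of Lin et al. (2022). In (A3), $V$ may be extended in any way off the range of $g$. Every fixed nonconstant link satisfies (A4) for some $k$ and $M$. The interval in (A5) is unknown, and the condition is empty when $\delta=0$.

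We write $\|\cdot\|_2$ for the $L^2[0,1]$ norm, and $\|\cdot\|_P$ for the $L^2$ norm over a new draw of $(X,U)$ with the estimates held fixed.

**Theorem 1.** *For every $\alpha\in(0,1)$, there are constants $A$ and $C$, depending only on $(k,M,\alpha)$, with the following property. Under* (A1)–(A5)*, if $n\ge An^*$, then with probability at least $1-\alpha$,*

$$\|\hat\beta-\beta\|_2\le C(d/n)^{2/5},$$

$$\|(\hat g-g)(\hat\eta)\|_P+\|(\hat V-V)(\hat\mu)\|_P\le C(d/n)^{2/5}\log(n/d).$$

*The estimators require $O(nd\log n)$ operations. If exponential time is allowed, the same bounds can be attained whenever $n\ge Ad$, for every $\delta\in[0,1]$.*

Thus $\delta$ determines when the fast estimator begins to work, but does not enter its error bound.

**Corollary 1.** *Fix a nonconstant link $g$ and a number $\delta>0$, and assume* (A1)–(A3) *and* (A5)*. If the procedure is run with sufficiently large fixed values of $k$ and $M$, it attains the bounds of Theorem 1 whenever $n\ge Ad$. The constants do not depend on $n$, $d$ or $\beta$.*

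The next result concerns small $\delta$. Low-degree polynomials are a standard proxy for efficient algorithms (Schramm and Wein (2022)). We restrict only the dependence on the responses, and allow arbitrary computation on the covariates.

**Theorem 2.** *Assume* (A1)*, let $Y$ be binary, and let $k\ge3$. Let $g$ be any measurable link such that $g(1-g)\ge1/M$ and $E\{g(Z)He_j(Z)\}=0$ for $1\le j<k$. Let $\beta(u)=(1+\delta u)\xi$, where $\xi\sim\mathcal N(0,I_d/d)$ is independent of the design, and put $\gamma=\delta+(d^{-1}\log d)^{1/2}$.*

*There is a constant $C=C(k,M)$ with the following property. Let $D\ge1$, and suppose that*

$$CD^2\gamma\le1,\qquad n\le\frac{d\,\gamma^{-(k-2)}}{CD^{2k}\log d}.$$

*Let $F$ be a $d\times d$ matrix whose entries are polynomials of degree at most $D$ in $Y_1,\ldots,Y_n$, with coefficients that are arbitrary measurable functions of $(X_i,U_i)_{i\le n}$, $g$ and $\delta$. Then*

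$$E\|F-\xi\xi'\|_F^2\ge1-C\gamma^2.$$

The estimator $F=0$ has risk $1+2/d$, so such polynomials learn essentially nothing.

To compare the two theorems, take a smooth link of rank exactly $k$, and $\delta=d^{-a}$ with $a>0$. After $\|\xi\|$ is absorbed into the link, the model in Theorem 2 satisfies (A1)–(A5), for a fixed $M$, with probability tending to one. Both theorems then place the threshold at

$$n=d^{\,1+(k-2)\min(a,1/2)}.$$

With any larger exponent, estimation is consistent in nearly linear time. With any smaller exponent, all polynomials of degree up to a small power of $d$ fail. Theorem 2 treats estimation directly because, for odd $k$, a nonzero $c_1$ can be detected before the direction can be estimated.

We next turn to statistical efficiency. Put $S_\psi=\int_0^1\psi^2/\mathcal I$.

**Theorem 3.** *Assume* (A1)–(A5)*, with $k$, $M$ and $\psi$ fixed. The dimension, $\delta$ and the unknown functions may depend on $n$.*

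(a) *If $n/n^*\to\infty$, then*

$$\Big\|\hat\tau-\tau-\frac1n\sum_{i=1}^n\phi_i\Big\|=o_p\{(d/n)^{1/2}\},\qquad E\Big\|\frac1n\sum_{i=1}^n\phi_i\Big\|^2=\frac{(d-1)S_\psi}{n}.$$

(b) *Suppose that $Y$ given $(X,U)$ follows a natural exponential family with variance function $V$, and that $g$, $V$ and $\sigma$ are known. Fix $\epsilon>0$, and consider the coefficient functions that have norm $\sigma(\cdot)$ and lie within $\epsilon$ of $\beta$ in the $C^2$ norm. Over this set, every estimator of the coefficient function has maximal mean squared $L^2$ error at least $c\min(1,d/n)^{4/5}$, where $c=c(k,M,\epsilon)>0$. If $n/d\to\infty$, every estimator of the functional $\tau$ has maximal mean squared error at least $\{1-o(1)\}(d-1)S_\psi/n$.*

Theorem 3 shows that the rate for $\beta$ in Theorem 1 is optimal. For fixed $\delta>0$, it also shows that ignorance of the link and variance costs nothing to first order in estimating $\tau$ throughout the range $d=o(n)$. That is the whole range in which $\beta$ can be estimated consistently. For a fixed model, $n^{1/2}(\hat\tau-\tau)$ is asymptotically normal with covariance $\int\psi^2\Pi/\mathcal I$.

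**Theorem 4.** *Let $\delta\ge1/M$. In each of the following settings, a polynomial-time estimator satisfies the stated bound with probability at least $1-\alpha$, where $A$ and $C$ depend only on $(k,M,\alpha)$.*

(a) *Let $U$ be uniform and $X\mid U=u\sim\mathcal N\{0,\Sigma(u)\}$, with $\Sigma$ unknown. Suppose that $\Sigma$, $\Sigma^{-1}$, $\dot\Sigma$ and $\ddot\Sigma$ are bounded by $M$ in operator norm, and that* (A2)–(A5) *hold with $\Sigma^{1/2}\beta$ in place of $\beta$. If $n\ge Ad$, then $\|\hat\beta-\beta\|_2\le C(d/n)^{2/5}$.*

(b) *Assume* (A1)–(A5) *and $d\ge n$, and suppose that at most $s$ components of $\beta$ are not identically zero, with $s$ given. If $n\ge As^2\log d$, then*

$$\|\hat\beta-\beta\|_2\le r_n=C(s\log d/n)^{2/5}.$$

*If $|c_j|\ge1/M$ for an odd $j\le k$ at some point of the interval in* (A5)*, then $n\ge As\log d$ suffices. In either case, if every nonzero component has $L^2$ norm above $2r_n$, the components with $\|\hat\beta_a\|_2>r_n$ are exactly the nonzero ones.*

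Every fixed link that is not an even function meets the condition on odd $j$, for some $k$ and $M$. Neither sample size in (b) has an exponent that depends on $k$.

## 4. Examples

**Example 1.** (*Links with few turning points*). Suppose that $g$ is nonconstant and $\dot g$ changes sign at most $k-1$ times. Write $m_z=\partial m/\partial z$. Some polynomial of degree at most $k-1$ has the same sign pattern as $m_z(u,\cdot)$, and so has positive inner product with it. Because $c_j=E(m_zHe_{j-1})$, one of $c_1,\ldots,c_k$ is nonzero at every scale. Monotone links, and unimodal links such as the one fitted by Lin et al. (2022), therefore have $n^*=d$ even when $\delta=0$.

**Example 2.** (*Links of high rank*). Let $\chi$ be a smooth density with compact support, and let $\varphi_1$ be the standard normal density. For small $\epsilon$, the link $g=1/2+\epsilon\chi^{(k)}/\varphi_1$ takes values in $[1/4,3/4]$. Integration by parts shows that its rank is exactly $k$. Table 1 lists the resulting sample sizes.

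Table 1. Order of $n^*$.

| $k$ | $\delta\le d^{-1/2}$ | $\delta=d^{-1/4}$ | fixed $\delta>0$ |
|---|---|---|---|
| 3 | $d^{3/2}$ | $d^{5/4}$ | $d$ |
| 4 | $d^{2}$ | $d^{3/2}$ | $d$ |
| 10 | $d^{5}$ | $d^{3}$ | $d$ |

**Example 3.** (*Constant coefficients*). Theorem 4(a) applies to a constant vector $\beta$ when $\beta'\Sigma(u)\beta$ varies with $u$. An observed variable that changes the spread of the linear predictor thus also removes the barrier in an ordinary single-index model.

## 5. Discussion

For Gaussian covariates, the additional flexibility of model (1.1) can make it easier to compute than its constant-coefficient submodel. Variation of the norm on one short interval creates a low-degree signal there, and smoothness carries the solution to the rest of the curve. The order of $n^*$ begins to fall once this variation exceeds $d^{-1/2}$, the natural relative fluctuation of $\|X\|$.

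The results have several limits. They rely on Gaussian covariates, so they do not contain the fixed-dimension theory of Lin et al. (2022) for general designs. Theorem 2 is unconditional for the stated class of estimators, but is only evidence about all polynomial-time algorithms. The efficiency statement concerns the direction and not the scale. Finally, the constants can grow quickly with $k$, the sample splitting is designed for the proofs, and we have not studied numerical performance.

## Supplementary Material

### S1. Notation and lemmas

The positive constants $c$ and $C$ depend only on $(k,M,\alpha)$, and on $\psi$ and $\epsilon$ in Section S4. They do not depend on $A$, which is chosen last. Since $N\ge A$, we may take $h$ as small as needed. "With high probability" means outside an event whose probability is a small fixed fraction of $\alpha$; the phrase is used a bounded number of times. Each stage is analyzed conditionally on the earlier blocks. Put $\bar\delta=\max(\delta,d^{-1/2})$, so that $n\ge An^*$ reads $N\ge A\bar\delta^{-(k-2)}$.

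**Lemma 1.** *Identities* (2.1)–(2.3) *hold, and $E\{YHe_j(w'X)\mid U\}=c_j(w'\theta)^j$. For bounded $j$ and $l$, the function $c_j$ and its first two derivatives are bounded by $C$, and $E(W_{i,l}^4\mid U)\le C$.*

*Proof.* Differentiation gives $\dot c_j=(\dot\sigma/\sigma)E(Zm_zHe_j)$. The relations $zHe_j=He_{j+1}+jHe_{j-1}$ and $E(m_zHe_r)=c_{r+1}$ give (2.1). Since $|c_j|\le M(j!)^{1/2}$, the derivative bounds follow from (2.1).

Let $\varphi$ be the density of $X$, and fix $u$. Then $\int g(x'\beta)\varphi(x-v)\,dx=G(\theta'v)$, where $G(y)=Em(u,Z+y)$ and $G^{(j)}(0)=c_j$. For a homogeneous polynomial $Q$ of degree $j$, apply $Q(\nabla_v)$ at $v=0$ to obtain

$$E\big[Y\{Q(-\nabla)\varphi\}(X)/\varphi(X)\mid U=u\big]=c_jQ(\theta).$$

The choices $Q(v)=(w'v)^j$ and $(w'v)^{j-1}v$ give the scalar identity and (2.2). The choices $\|v\|^{2l}v$ and $\|v\|^{2l}vv'$ give (2.3), because the Laplacian acts on the $\mathcal N\{0,(1+t)I_d\}$ density as $2\partial_t$.

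Let $\ell(t)$ be the logarithm of the bracket in the definition of $W_{i,l}$. Then $\dot\ell(0)=(\|X\|^2-d)/2-i$ is $O(d^{1/2})$ in every $L^q$. For $r\ge2$, $\ell^{(r)}(0)$ is $O(d)$, and hence $O(d^{r/2})$, in every $L^q$. By the chain rule and Hölder's inequality, the $l$th derivative of $e^\ell$ at zero is $O(d^{l/2})$ in $L^4$. Now use $E(Y^4\mid X,U)\le M$. ∎

Take $L$ so large that $\theta$ varies by at most $0.01$ over any two adjacent windows.

**Lemma 2.** *If $L$ is large enough, there are a window $J$, an integer $j\le k$, and $i\in\{1,2\}$ of the same parity as $j$, such that $|c_j|\ge c$ and $|c_i|\ge c\delta^{(j-i)/2}$ on $J$, where $0^0=1$.*

*Proof.* Apply (A4) at a point of the interval in (A5). By Lemma 1, some $j\le k$ has $|c_j|\ge1/(2M)$ on a subinterval of length $c$. This suffices if $\delta=0$.

Otherwise put $f_r=\sigma^{-r}c_r$, so that (2.1) becomes $\dot f_r=\sigma\dot\sigma f_{r+2}$. Suppose that $|f_{r+2}|\ge a>0$ on a subinterval $J_0$. Then $f_r$ is monotone there, with $|\dot f_r|\ge a\delta/M$. According to its sign at the midpoint, $|f_r|\ge a\delta|J_0|/(6M)$ on the first or the last third of $J_0$. Repeat this argument $(j-i)/2$ times. The final interval has length at least $c$, and so contains a window. ∎

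**Lemma 3.** *If $n\ge An^*$, then with high probability some $w$ in the list of Section 2.2 satisfies $|w'\theta|\ge1/10$ throughout some window.*

*Proof.* Take $J$, $j$ and $i$ from Lemma 2. Let $l=0$ if $\delta\ge d^{-1/2}$, and $l=(j-i)/2$ otherwise. In both cases, $a(u)=d^{-l/2}c_{i+2l}(u)$ has constant sign on $J$, and

$$\lambda=\int_J|a|\ge c\,\bar\delta^{(j-i)/2}.$$

Let $\bar\theta$ be the average of $\theta$ over $J$. On $J$, we have $\|\bar\theta-\theta\|\le0.01$ and $\bar\theta'\theta\ge0.99$. It suffices to find $w$ with $|w'\bar\theta|\ge1/4$.

*Even $j$.* Here $\lambda\ge c(A/N)^{1/2}$. Put $B=\int_Ja\theta\theta'$, so that $\|B\|\ge|\bar\theta'B\bar\theta|\ge0.98\lambda$. Let $\tilde W$ be the truncated weight in $\hat B$. For a unit vector $v$ and $r\ge2$, Lemma 1 and the Cauchy–Schwarz inequality give

$$E|\tilde W(v'X)^2|^r\le CN^{(r-2)/2}4^rr!.$$

Apply Bernstein's inequality over a $1/4$-net of the sphere with at most $9^d$ points. With high probability, the fluctuation of the first part of $\hat B$ has operator norm at most $C\{(d/n)^{1/2}+N^{1/2}d/n\}\le CN^{-1/2}$. The truncation bias is at most $N^{-1/2}\sup_vE\{W_{2,l}^2(v'X)^2\}\le CN^{-1/2}$. The coefficient of $I_d$ fluctuates by at most $Cn^{-1/2}$. Hence $\|\hat B-B\|\le\lambda/10$ for large $A$.

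For the random start $w_0$, the ratio $\|\hat B^{t+1}w_0\|/\|\hat B^tw_0\|$ is nondecreasing in $t$. With probability at least $1-C/N$, the component of $w_0$ along a leading eigenvector is at least $1/n$ in absolute value. The output $w$ then satisfies $\|\hat Bw\|\ge\|\hat B\|/2\ge0.44\lambda$. It follows that

$$0.34\lambda\le\|Bw\|\le\lambda\max_J|w'\theta|,$$

and so $|w'\bar\theta|\ge1/4$.

*Odd $j$.* Before normalization, each $w^{(r)}$ has the form $\int_Jb_r\theta+e_r$. Here $b_0=a$, $b_r=c_j(\theta'w^{(r-1)})^{j-1}$ for $r\ge1$, and $e_r$ is conditionally centered with covariance at most $C2^rn^{-1}I_d$. No $b_r$ changes sign, because $j-1$ is even. By Markov's inequality and a union bound, with high probability,

$$\|e_r\|\le\nu_r=C2^rN^{-1/2},\qquad|\bar\theta'e_r|\le\nu_rd^{-1/2},\qquad 0\le r\le R.$$

Put $x_r=\nu_r^{-1}\int_J|b_r|$. Whenever $x_r\ge4d^{-1/2}$,

$$|\bar\theta'w^{(r)}|\ge\frac{0.99x_r-x_r/4}{x_r+1}\ge\frac14\min(x_r,1).\tag{S.1}$$

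If $j=1$, then $x_0\ge cN^{1/2}\ge4$, and $w^{(0)}$ is the required vector.

For $j\ge3$, put $y_r=2^{2^r+r+2}$, so that $y_r=2^{-r}y_{r-1}^2$. We claim that $x_r\ge\min(y_r\bar\delta^{1/2},4)$ for all $r\le R$; this bound also permits the use of (S.1). Since $N\ge A\bar\delta^{-(j-2)}$, we have $x_0\ge cA^{1/2}\bar\delta^{1/2}$, which proves the claim for $r=0$. If it holds for $r-1$, then (S.1) and Jensen's inequality give

$$x_r\ge c2^{-r}N^{1/2}\min(y_{r-1}\bar\delta^{1/2},1)^{j-1}.$$

If the minimum equals one, this is at least $cN^{1/2}/\log N\ge4$. Otherwise it is at least $cA^{1/2}2^{-r}y_{r-1}^2\bar\delta^{1/2}\ge y_r\bar\delta^{1/2}$. This proves the claim. Finally, $y_R\ge N$ and $\bar\delta\ge1/N$, so $x_R\ge4$, and (S.1) completes the proof. ∎

Write $|f|_h^2=h\sum_t\|f(u_t)\|^2$.

**Lemma 4.** *Suppose that $E(\|T\|^2\mid U)\le Cd$ and $E(T\mid U=u)=v(u)+r(u)$, with $\|\ddot v\|\le C$. The smooth $\hat v$ of $T$ satisfies*

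$$E\|\hat v(u_t)-v(u_t)\|^2\le Ch^4+C\Big(h^{-1}\int_{|u-u_t|\le h}\|r\|\Big)^2,\tag{S.2}$$

*and $E|\hat v-v|_h^2\le C(h^4+\|r\|_2^2)$. For any continuous $\hat v$ that is linear between grid points,*

$$\|\hat v-v\|_2+h^{1/2}\|\hat v-v\|_\infty+h\|\dot{\hat v}-\dot v\|_2\le C(h^2+|\hat v-v|_h).\tag{S.3}$$

*Proof.* The total variance at $u_t$ is at most $Cd/(nh)\le Ch^4$. The kernel reproduces linear functions and is bounded by $4/h$, which gives (S.2). Summation and the Cauchy–Schwarz inequality give the second bound. For (S.3), split $\hat v-v$ into its linear interpolant and the interpolation error of $v$. The latter is $O(h^2)$, with derivative $O(h)$. ∎

### S2. Proofs of Theorem 1 and Corollary 1

*Direction.* The function $v_{j,w}=c_j(w'\theta)^{j-1}\theta$ has two bounded derivatives, and is parallel to $\theta$ for every $w$. By Lemma 4, with high probability all smooths in all $L$ rounds satisfy

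$$|\hat v_{j,w}-v_{j,w}|_h\le Ch^2,\qquad\|\hat v_{j,w}-v_{j,w}\|_\infty\le Ch^{3/2}.$$

Call a window *covered* if some $w$ in the current list has $|w'\theta|\ge1/10$ throughout it. At a point of a covered window, (A4) gives some $v_{j,w}$ of length at least $M^{-1}10^{1-k}$. For small $h$, the target of the longest smooth therefore has length at least $c$, and

$$\min_\pm\|\tilde\theta(u)\mp\theta(u)\|\le C\max_{j,w}\|\hat v_{j,w}(u)-v_{j,w}(u)\|.\tag{S.4}$$

In particular, that window and its neighbors are covered in the next round. By Lemma 3, one window is covered in the first round, so all are covered in round $L$.

The right side of (S.4) is uniformly small. Hence the sign alignment produces one common sign, which we take to be positive. Applying (S.3) and rescaling to unit length gives

$$\|e\|_2\le Ch^2,\qquad\|e\|_\infty\le Ch^{3/2},\qquad\text{where } e(u)=\|\hat\theta(u)-\theta(u)\|.\tag{S.5}$$

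*Scale.* We first show that $\|\mathbf b(u)\|\ge c$. The $j$th entry of $\mathbf b$ is $E\{f(Z)He_j(Z)\}$, with $f(z)=zm_z(u,z)$. By (A4),

$$Em_z^2=\sum_{j\ge1}\frac{c_j^2}{(j-1)!}\ge\frac{1}{M^2k!}.\tag{S.6}$$

Since $m_z$ is bounded, $Ef^2\ge t^2(c-Ct)$ for every $t>0$, so $Ef^2\ge c$. Also $E\dot f^2\le C$, so the Hermite terms of degree above $K$ contribute at most $C/K$ to $Ef^2$. The claim follows for large $K$.

Put $\rho=\hat\theta'\theta=1-e^2/2$. The statistic smoothed in Section 2.4 has conditional mean $c_j\rho^j=c_j+O(e^2)$. By Lemma 4 and (S.5), with high probability $\hat{\mathbf c}-\mathbf c$ and $\hat{\mathbf b}-\mathbf b$ are $O(h^2)$ in $L^2$ and $O(h^{3/2})$ uniformly, and $\|\dot{\hat{\mathbf c}}\|_2\le C$. Because $h^{-1}\int e^2\le Ch^3$, (S.2) also gives $\|\hat{\mathbf c}(0)-\mathbf c(0)\|\le Ch^2$ with high probability.

Let $\mathbf q=\mathbf b/\|\mathbf b\|^2$, and define $\hat{\mathbf q}$ in the same way. Then $\mathbf q$ and $\dot{\mathbf q}$ are bounded, and $\|\hat{\mathbf q}-\mathbf q\|_2\le Ch^2$. By (2.1), $\log\sigma(u)=\int_0^u\mathbf q'\dot{\mathbf c}$. Integration by parts yields

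$$\log\frac{\hat\sigma(u)}{\sigma(u)}=\int_0^u(\hat{\mathbf q}-\mathbf q)'\dot{\hat{\mathbf c}}+\big[\mathbf q'(\hat{\mathbf c}-\mathbf c)\big]_0^u-\int_0^u\dot{\mathbf q}'(\hat{\mathbf c}-\mathbf c).$$

The right side is at most $Ch^2+C\|\hat{\mathbf c}(u)-\mathbf c(u)\|$ in absolute value. With (S.5), this gives $\|\hat\beta-\beta\|_2\le Ch^2$ and $c\le\hat\sigma\le C$.

*Link and variance.* We use Theorem 11.3 of Györfi et al. (2002). Suppose that a regression function and the conditional variance are bounded. Least squares over a linear space of dimension $p$, truncated at a bound for the regression function, then has mean squared $L^2$ error at most $Cp(1+\log n)/n$ plus eight times the squared $L^2$ distance from the regression function to the space.

Apply this result with covariate $(X,U)$. In both regressions, $p\le Ch^{-1}\log N$. Since $(\log n)/n\le(\log N)/N$, the first term is at most $Ch^4\log^2N$.

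For the link, $\|\hat\eta-\eta\|_P=\|\hat\beta-\beta\|_2\le Ch^2$ and $P(|\hat\eta|>\Lambda)\le Ch^4$. The distance to the space is thus $O(h^2)$, and with high probability $\|\hat\mu-\mu\|_P\le Ch^2\log N$.

For the variance, the regression function $V(\mu)+\mu^2$ is within $C(h^2+|\hat\mu-\mu|)$ of a piecewise linear function of $\hat\mu$. Hence, with high probability, $\|\hat V(\hat\mu)-V(\mu)\|_P\le Ch^2\log N$. The stated bounds follow because $g$ and $V$ are Lipschitz. Remark 1 gives the operation count.

*Exponential time.* Only Lemma 3 used more than $N\ge A$. To replace it, recall the median-of-means bound (Lugosi and Mendelson (2019)): if $n$ independent copies of a variable with variance at most $v$ are split into $G$ equal groups, the median of the group means is within $2(vG/n)^{1/2}$ of the expectation, except with probability $e^{-G/8}$.

With $G=Cd$, the statistics $1_J(U)YHe_j(w'X)$ therefore estimate $\int_Jc_j(w'\theta)^j$ within $CN^{-1/2}$, simultaneously over a $1/4$-net of vectors $w$. For each $(J,j)$, list a net point whose estimate is largest in absolute value. Consider the pair from Lemma 2. Some net point has $w'\theta\ge0.95$ on $J$, so for large $A$ the listed point satisfies

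$$\Big|\int_Jc_j(w'\theta)^j\Big|\ge\tfrac12(0.95)^j\int_J|c_j|.$$

Thus $\max_J|w'\theta|\ge0.47$, which implies the conclusion of Lemma 3. ∎

*Proof of Corollary 1.* For each scale in $[1/M,M]$, completeness of the Hermite polynomials gives a nonzero coefficient of positive degree. These coefficients are continuous in the scale. By compactness, (A4) holds for some $k$ and a larger $M$. For fixed $\delta$, we have $n^*\le d\delta^{-(k-2)}$, which is a constant multiple of $d$. ∎

### S3. Proof of Theorem 2

We expand the relevant cumulants over graphs, and then use the cumulant bound of Schramm and Wein (2022), which we derive in the dual form of Sohn and Wein (2025).

Put $\zeta=d^{1/2}\xi$, $a_i=(1+\delta U_i)X_i/d^{1/2}$, $p_i=g(a_i'\zeta)$ and $\Delta_{ij}=a_i'a_j-1(i=j)$. Since $n\le d^{k}$, Bernstein's inequality and a union bound show that, with probability at least $1-1/d$,

$$|\Delta_{ij}|\le\varepsilon=C_1(d^{-1}\log d)^{1/2}\quad(i\ne j),\qquad|\Delta_{ii}|\le\Gamma=C_1\gamma,$$

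where $C_1=C_1(k)\ge2$. Condition on such a design. For large $C$, the hypotheses give

$$4D^2\Gamma\le1,\qquad Mn(2D^2)^k\varepsilon^2\Gamma^{k-2}\le1.\tag{S.7}$$

*Graph expansion.* Let $g_r=E\{g(Z)He_r(Z)\}$, so that $|g_r|\le(r!)^{1/2}$. For a set $S$ of at most $D$ observations, write $p^S=\prod_{i\in S}p_i$ and

$$P_S(y)=E\prod_{i\in S}g(a_i'\zeta+y_i).$$

The vector $(a_i'\zeta)_{i\in S}$ has covariance $I+\Delta_S$, with $\|\Delta_S\|\le1/4$. Replace this covariance with $I+z\Delta_S$ in the Gaussian density. The resulting function and its $y$-derivatives are holomorphic in $|z|<2$, and satisfy $\partial_zP_S=\frac12\sum_{i,j}\Delta_{ij}\partial_i\partial_jP_S$. The Taylor series at $z=0$, evaluated at $z=1$, gives for a multi-index $\mathbf v$

$$\partial^{\mathbf v}P_S(0)=\sum_{e\ge0}\frac1{2^ee!}\sum_{(i_1,j_1),\ldots,(i_e,j_e)\in S^2}\ \prod_{r=1}^e\Delta_{i_rj_r}\prod_{i\in S}g_{\deg(i)+v_i}.\tag{S.8}$$

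Here the pairs are the edges of a multigraph on $S$, and a loop adds two to the degree.

For $|\mathbf v|\le2$, the last product is at most $\{(2e+2)!\}^{1/2}\le2^{e+1}(e+1)!$ in absolute value. Each list of $e$ edges thus contributes at most $2^{e+1}\prod_r|\Delta_{i_rj_r}|$, and (S.8) converges absolutely by (S.7). After lists are collected, a multigraph with edge multiplicities $n_{ij}$ has weight

$$\prod_{i<j}\frac{\Delta_{ij}^{n_{ij}}}{n_{ij}!}\prod_i\frac{(\Delta_{ii}/2)^{n_{ii}}}{n_{ii}!}\,g_{\deg(i)+v_i},$$

which factorizes over connected components.

Let $H=\xi\xi'-I_d/d$. Differentiating twice with respect to the mean of $\zeta$ gives

$$E(Hp^S)=d^{-1}\sum_{i,j\in S}a_ia_j'\,\partial_i\partial_jP_S(0).$$

Insert (S.8), and let $\kappa_S$ be the sum of those terms in which every component of the graph contains $i$ or $j$. Set $\kappa_\emptyset=0$. Separating these components from the others gives

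$$E(Hp^T)=\sum_{S\subset T}\kappa_S\,E(p^{T\setminus S}),\qquad|T|\le D.\tag{S.9}$$

*Size of $\kappa_S$.* Let $q=|S|\ge1$, and consider a nonzero term of $\kappa_S$ with $e$ edges. The graph has at most two components, so at least $q-2$ edges are not loops. Its edge product is therefore at most $\Gamma^e(\varepsilon/\Gamma)^{q-2}$, which also holds for $q=1$ because $\varepsilon\le\Gamma$.

Every vertex has $\deg(i)+v_i\ge1$. As $g_1=\cdots=g_{k-1}=0$, every vertex in fact has $\deg(i)+v_i\ge k$, and so $2e+2\ge kq$. There are $q^{2e}$ lists of edges, and $\|a_ia_j'\|_F\le2$. Hence

$$\|\kappa_S\|_F\le\frac{4q^2}{d}\Big(\frac\varepsilon\Gamma\Big)^{q-2}\sum_{e\ge kq/2-1}(2q^2\Gamma)^e\le\frac{4\Gamma}{d\varepsilon^2}\big\{(2q^2)^k\varepsilon^2\Gamma^{k-2}\big\}^{q/2}.\tag{S.10}$$

*Conclusion.* Define

$$H_D=\sum_{1\le|S|\le D}\kappa_S\prod_{i\in S}\frac{Y_i-p_i}{p_i(1-p_i)}.$$

Conditioning on $\zeta$ and using (S.9) shows that $E(H_DY^T)=E(HY^T)$ for every monomial $Y^T=\prod_{i\in T}Y_i$ with $|T|\le D$. These monomials span the polynomials of degree at most $D$ in binary variables. With $F_0=F-I_d/d$, we obtain

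$$E\|F_0-H\|_F^2=E\|F_0-H_D\|_F^2+E\|H\|_F^2-E\|H_D\|_F^2\ge1-E\|H_D\|_F^2,$$

because $E\|H\|_F^2=1+1/d$. The terms of $H_D$ are orthogonal given $\zeta$. By (S.7), (S.10) and $d\varepsilon^2\ge1$,

$$E\|H_D\|_F^2\le\sum_SM^{|S|}\|\kappa_S\|_F^2\le16\Gamma^2\sum_{q\ge1}\frac1{q!}\le32\Gamma^2.$$

The excluded designs have probability at most $1/d\le2\gamma^2$. Averaging over the design proves the theorem. ∎

### S4. Proof of Theorem 3

(a) Theorem 1 applies for every $\alpha$ once $n$ is large, so we may work on the events of Section S2. By (S.6), $\mathcal I\ge M^{-3}/k!$. Also, $\mathcal I$ has two bounded derivatives, since it equals $\sigma^2$ times the integral of a fixed bounded function against the $\mathcal N(0,\sigma^2)$ density.

The density $\hat p$ of $\hat\eta$ is a mixture of centered normal densities with variances in $[c,C]$. Thus $\hat p(z)\le C\hat p(z+h)$ for $|z|\le\Lambda$. The bound on $\|(\hat g-g)(\hat\eta)\|_P$ therefore also holds at $\hat\eta+h$, and the difference quotient estimates $\dot g(\eta)$ within $Ch\log N$ in $\|\cdot\|_P$. Lemma 4 then gives $\|\hat{\mathcal I}-\mathcal I\|_2\le Ch\log N$ with high probability. Consequently,

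$$|\hat\omega|\le C,\qquad\|\hat\omega-\omega\|_P\le Ch\log N.$$

Both $\hat\omega$ and $\hat\mu$ are functions of $(U,X'\hat\theta)$. Given $U$, the vector $\hat\Pi X$ is Gaussian and independent of $X'\hat\theta$. Integration by parts in $\hat\Pi X$ yields

$$E(\hat\phi\mid U)=\psi\lambda\hat\Pi\theta,\qquad\lambda=E\{\hat\omega\sigma\dot g(\eta)\mid U\}.$$

Since $E\{\omega\sigma\dot g(\eta)\mid U\}=1$, we have $\|\lambda-1\|_2\le Ch\log N$. Moreover, $\|\hat\Pi\theta\|\le e$ and $\hat\theta+\hat\Pi\theta-\theta=(e^2/2)\hat\theta$. By (S.5),

$$\Big\|\int\psi\hat\theta+E\hat\phi-\tau\Big\|\le C(h^4+h^3\log N)=o(N^{-1/2}).$$

Boundedness of the weights and of $\hat\mu$, together with the Cauchy–Schwarz inequality, gives

$$E\|\hat\phi-\phi\|^2\le Cd(\|\hat\omega-\omega\|_P+\|\hat\mu-\mu\|_P)+C\|e\|_2^2=o(d).$$

The centered average of $\hat\phi-\phi$ over the independent half is therefore $o_p(N^{-1/2})$. Averaging the two halves proves the expansion. Finally, $E\phi=0$, and $\Pi X$ is independent of $\eta$ given $U$, so $E\phi\phi'=\int\psi^2\Pi/\mathcal I$. Its trace is $(d-1)S_\psi$.

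(b) We use the multivariate van Trees inequality (Gill and Levit (1995)). Let $\pi$ be a smooth prior density on a cube that vanishes on the boundary, let $\mathcal F(b)$ be the Fisher information of one observation, and let $\tau(b)$ be a smooth function with the same dimension as $b$. The Bayes quadratic risk for $\tau(b)$ is then at least

$$\frac{\{E\,\mathrm{div}\,\tau(b)\}^2}{nE\,\mathrm{tr}\,\mathcal F(b)+\int\|\nabla\pi\|^2/\pi}.$$

Let $q_1,\ldots,q_p$ be bounded functions with disjoint supports. For $b_t\in[-rd^{-1/2},rd^{-1/2}]^d$, let $\theta_b$ be the direction of $\theta+\sum_tq_t\Pi b_t$, and put $\beta_b=\sigma\theta_b$. Give each coordinate the cosine-squared prior, whose information is at most $10d/r^2$. We have

$$\frac{\partial\theta_b}{\partial b_t}=\frac{q_t(I_d-\theta_b\theta_b')\Pi}{\|\theta+q_t\Pi b_t\|}.$$

This matrix has trace $q_t(d-1)\{1+O(r^2)\}$ and squared Frobenius norm at most $q_t^2(d-1)$. Its range is orthogonal to $\theta_b$, and the information for the mean in the exponential family is $1/V$. Hence $\mathrm{tr}\,\mathcal F(b)\le(d-1)\sum_t\int\mathcal Iq_t^2$. For functionals $\tau_t=\int\psi_t\theta_b$ with $\psi_tq_t\ge0$, the total Bayes risk is therefore at least

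$$\frac{(1-Cr^2)(d-1)^2(\sum_t\int\psi_tq_t)^2}{n(d-1)\sum_t\int\mathcal Iq_t^2+10pd^2/r^2}.\tag{S.11}$$

For $\tau$, take $p=1$, $\psi_1=\psi$, $q_1=\psi/\mathcal I$ and $r=N^{-1/4}$. Then $\beta_b-\beta$ tends to zero in $C^2$, and (S.11) equals $\{1-o(1)\}(d-1)S_\psi/n$.

For $\beta$, take $p=1/h$, let the $q_t$ be copies of one smooth bump rescaled to the grid cells, and put $\psi_t=q_t/\|q_t\|_2$ and $r=c_0h^2$. For small $c_0$, every $\beta_b$ is within $\epsilon$ of $\beta$ in $C^2$. Since $n\le dh^{-5}$, (S.11) is at least $ch^4$. Bessel's inequality transfers this bound to the $L^2$ risk for $\theta_b$, and hence for $\beta_b$. All the $\beta_b$ lie in an $L^2$ ball of radius $Ch^2$. Projecting an estimator onto that ball shows that its error also exceeds $ch^2$ with probability at least $c$, for some $b$. ∎

### S5. Proof of Theorem 4

Because $\delta\ge1/M$, Lemma 2 gives $|c_i|\ge c$ on a window, for $i=1$ or $2$. We may thus use only $l=0$ and omit (2.4). The proof of Lemma 3 then requires only that the error in $\hat a$ (if $i=1$) or in $\hat B$ (if $i=2$) be below a small constant.

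(a) On an additional block, compute $\hat\Sigma_t=\mathbb P_n\{\mathcal K_t(U)XX'\}$. For unit $v$, the $r$th absolute moment of $\mathcal K_t(U)(v'X)^2$ is at most $C^rr!\,h^{1-r}$. Bernstein's inequality over a net, with the $O(h^2)$ bias, gives

$$E\|\hat\Sigma_t-\Sigma(u_t)\|^2\le C\{h^4+d/(nh)\}\le Ch^4$$

in operator norm. Let $\Omega(u)$ interpolate the matrices $\hat\Sigma_t^{-1/2}$ linearly. By Cauchy's integral formula, the map $\Sigma\mapsto\Sigma^{-1/2}$ has two derivatives bounded in operator norm on symmetric matrices with spectrum in $[1/(2M),2M]$. As in (S.3), with high probability $\varepsilon(u)=\|\Omega(u)\Sigma(u)^{1/2}-I_d\|$ satisfies

$$\|\varepsilon\|_2\le Ch^2,\qquad\|\varepsilon\|_\infty\le Ch^{3/2},\qquad\sup_{u\le h}\varepsilon(u)\le Ch^2.$$

The last bound uses only the first two grid points.

The vector $X^*=\Sigma(U)^{-1/2}X$ satisfies (A1), with coefficient function $\beta^*=\Sigma^{1/2}\beta$. Run Sections 2.2–2.4 with $\Omega(U)X$ in place of $X^*$. Each unit linear or quadratic form of a statistic is $Y$ times a polynomial, with bounded coefficients, in at most two unit projections of the covariate. Such a projection changes by at most $C\varepsilon(u)$ in each fixed $L^q$. Each conditional mean therefore changes by at most $C\varepsilon(u)$ in norm, and all moment bounds persist.

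This change is below the constant tolerance of Lemma 3. In Lemma 4, it adds a term to $r$ that is $O(h^2)$ both in $L^2$ and on the first cell. Section S2 thus gives $\|\hat\beta^*-\beta^*\|_2\le Ch^2$. Take $\hat\beta=\Omega\hat\beta^*$.

(b) Redefine $N=n/(s\log d)$, and define $h$ accordingly. Replace each vector or matrix average with the entrywise median of $C\log d$ group means, without truncation. By the median-of-means bound, with high probability every entry is within $C(\log d/n)^{1/2}$ of its expectation for window averages, and within $C\{\log d/(nh)\}^{1/2}$ for kernel averages.

By (2.2) and (2.3), the expected vectors have at most $s$ nonzero entries, and the expected matrices have at most $s^2$. Keep the $s$, respectively $s^2$, largest entries in absolute value, and symmetrize the matrices. If $v$ has at most $p$ nonzero entries and $\|y-v\|_\infty\le\varepsilon$, then keeping the $p$ largest entries of $y$ leaves a Euclidean error of at most $2(2p)^{1/2}\varepsilon$. Indeed, every discarded entry is at most $\varepsilon$ in absolute value, and the error is supported on at most $2p$ coordinates.

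The error is therefore at most $C(s\log d/n)^{1/2}$ for $\hat a$, at most $C(s^2\log d/n)^{1/2}$ for $\hat B$, and at most $Ch^2$ at every grid point. These are the bounds needed in Lemma 3 and Section S2. The scale step involves only scalar averages, whose variances are at most $C/(nh)\le Ch^4$, and is unchanged. Thus $\|\hat\beta-\beta\|_2\le Ch^2$.

Under the additional condition, start Lemma 2 from the odd $j$. Then $i=1$, and only $\hat a$ needs to be accurate. The selection statement follows from $\max_a\|\hat\beta_a-\beta_a\|_2\le r_n$. ∎
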